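# SPARSE VARIABLE METRIC UPDATING AND THE NUMBER OF GRADIENTS NEEDED FOR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the hessian has a known, non-diagonal sparsity pattern, and that $p$ is the least number of matrix-vector products that determine a symmetric matrix with this pattern. We study the sparse update that least violates earlier quasi-Newton relations. On a strictly convex quadratic, for almost all starting data, it finds the minimizer with $p+1$ gradient evaluations. Every measurable method that uses only $p$ evaluations fails on almost every such quadratic. For strongly convex functions with bounded, Lipschitz hessian, the best local order of convergence per evaluation that a deterministic method can guarantee is $1+(1+o(1))(\log p)/p$ as $p\to\infty$, uniformly over all patterns and all numbers of variables.

## 1. Introduction

We are concerned with minimizing a function $f(x)$, $x\in R^n$, from its values and gradients, when certain entries of the hessian are known to vanish. The pattern is described by a graph $G$ on $\{1,\dots,n\}$, which we assume has at least one edge. Let $\mathcal S$ be the space of symmetric matrices whose $(i,j)$ entry is zero whenever $i\ne j$ are not adjacent. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The class $\mathcal F$ consists of the $C^2$ functions that satisfy

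$$\nabla^2f(x)\in\mathcal S,\qquad \mu I\le\nabla^2f(x)\le LI,\qquad |\nabla^2f(x)-\nabla^2f(y)|\le M|x-y| \tag{1.1}$$

for all $x,y$ and some positive $\mu,L,M$. The minimizer is $x^*$, and $g_k=\nabla f(x_k)$, $\delta x_k=x_{k+1}-x_k$, $\delta g_k=g_{k+1}-g_k$.

A variable metric method maintains a hessian approximation that obeys the quasi-Newton relation $B_{k+1}\delta x_k=\delta g_k$. Nazareth, 1983, showed that a symmetric matrix can obey this relation on several steps only if $\delta x_i^T\delta g_j=\delta x_j^T\delta g_i$, which usually fails. He therefore proposed choosing the update that least violates the relation on the preceding step, and showed that this leads to BFGS. He also suggested that the idea could guide the choice of update in other settings.

Sparsity is a natural setting in which to try it. Without sparsity, retaining old relations gives termination on quadratics in about $n$ steps. The related secant method of Wolfe, 1959, has order $\tau_n$ when its points stay in general position, see Ortega & Rheinboldt, 1970. Here $\tau_n$ is the positive root of

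$$\tau^{n+1}=\tau^n+1. \tag{1.2}$$

Both guarantees are weak when $n$ is large. We ask what replaces $n$ for a given pattern, and whether some other method could do better.

Define

$$N(u_1,\dots,u_k)=\{\Omega\in\mathcal S:\Omega u_1=\dots=\Omega u_k=0\}, \tag{1.3}$$

and let $p$ be the least $k$ for which this space is $\{0\}$ for some $u_1,\dots,u_k$. Clearly $p$ measures the cost of finding the hessian. It is not clear that it measures the cost of finding the minimizer, which has only $n$ components and can be pursued adaptively. We show that it does, for every pattern.

By a *method* we mean any rule that, after seeing $f$ and $\nabla f$ at $x_0,\dots,x_{k-1}$, selects the next evaluation point $x_k$ and an estimate $z_k$ of $x^*$. Arithmetic is exact and free. The *order* of a convergent run is its R-order, $\liminf_k(\log(1/|z_k-x^*|))^{1/k}$. Our results are as follows.

(a) On a strictly convex quadratic, the least violation update with unit steps reaches $x^*$ after $p+1$ evaluations, for almost all starting data (Theorem 2.3). With $p$ evaluations, any measurable method fails on almost every such quadratic, even if it is randomized (Theorem 3.1).

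(b) On $\mathcal F$, the same update, with slightly displaced evaluation points, converges locally with order at least $\tau_p$ (Theorem 2.4). No deterministic method can guarantee an order above

$$\omega_p=(2p+5)^{1/(p-1)} \tag{1.4}$$

(Theorem 3.4). Both $\tau_p$ and $\omega_p$ equal $1+(1+o(1))(\log p)/p$.

The lower bounds are the main contribution. Their relation to earlier work is taken up in the discussion.

## 2. Variational Principle for Sparse Updating

We begin with the size of $p$. In statistics this number is known as the rank, or generic completion rank, of $G$, see Uhler, 2012, and Bernstein, 2026. Gross & Sullivant, 2018, show that $p-1$ is the least dimension in which a generic bar framework on $G$ has no nonzero equilibrium stress. Using a theorem of Gluck, 1975, they deduce that $p\le4$ for every planar graph. We use these facts only for illustration. The following elementary bounds are also known.

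**Lemma 2.1:** Almost every $p$-tuple satisfies $N(u_1,\dots,u_p)=\{0\}$. If $D$ is the largest minimum degree of a subgraph of $G$, then $D/2+1\le p\le D+1$. In particular $p\ge2$.

**Proof:** The condition $N=\{0\}$ is the nonvanishing of some minor that is polynomial in the $u_j$. This gives the first assertion.

A subgraph with $n'$ vertices and minimum degree $D$ supports a subspace of $\mathcal S$ of dimension at least $n'(1+D/2)$. Each vector imposes at most $n'$ conditions on this subspace, so $p\ge1+D/2$.

Finally, order the vertices so that each has at most $D$ later neighbours. Let $S$ be an $n\times(D+1)$ matrix in which any $D+1$ rows are independent, and suppose $\Omega\in\mathcal S$, $\Omega S=0$. If the rows of $\Omega$ before row $i$ vanish, then by symmetry row $i$ has at most $D+1$ nonzero entries, and so it vanishes too. Hence $\Omega=0$. □

We now state the principle. It is written for $B$, since the inverse of a sparse matrix is usually dense. Let $B_{k+1}$ solve

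$$\min_B\Big\{\sum_{j=\max(0,k-p+1)}^{k-1}\frac{|B\delta x_j-\delta g_j|^2}{|\delta x_j|^2}\;:\;B\in\mathcal S,\ B\delta x_k=\delta g_k\Big\}. \tag{2.1}$$

If there are several solutions, take the one nearest to $B_k$. The constraint is feasible, since the mean hessian along $\delta x_k$ satisfies it. For a tridiagonal pattern $p=2$, and (2.1) looks back exactly one step, as Nazareth's principle does.

The analysis rests on one notion. For a subspace $V\subset\mathcal S$ write $Vd=\{\Omega d:\Omega\in V\}$. Call $d$ *regular for* $V$ if it maximizes $\dim Vd$. The vectors that are not regular lie in a proper algebraic set.

**Lemma 2.2:** Let $d$ be regular for $V$.

(i) If $\Omega\in V$ and $\Omega d=0$, then the range of $\Omega$ lies in $Vd$.

(ii) Let $A$ be positive definite and let $V'$ be a subspace of $V$. Then $d(\Omega)=(A+\Omega)^{-1}Ad$ is regular for $V'$, for almost every $\Omega\in V$.

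**Proof:** (i) This is the maximal rank argument of Flanders, 1962. Let $\Omega_1d,\dots,\Omega_rd$ be a basis of $Vd$, and suppose $\Omega v\notin Vd$. For small $t\ne0$, the vectors $\Omega_i(d+tv)$ together with $\Omega(d+tv)/t=\Omega v$ are independent. This contradicts regularity.

(ii) Let $T_x:V\to R^n$ be the map $\Omega\mapsto\Omega x$, and let $q(x)$ be the linear functional $\Omega\mapsto\frac12x^T\Omega x$ on $V$. The derivative of $q$ is the adjoint $T_x^*$, which has constant rank $r=\dim Vd$ near $d$. By the rank theorem, $q=\iota\circ\pi$ near $d$, where $\pi$ is a submersion into $R^r$ and $\iota$ is an immersion.

The analogous map for $V'$ is $q$ followed by restriction to $V'$. Its rank at $x$, which is $\dim V'x$, therefore depends only on $\pi(x)$.

The derivative of $\Omega\mapsto q(d(\Omega))$ at $0$ is $-T_d^*A^{-1}T_d$. This has rank $r$ because $A$ is positive definite. Hence $\pi(d(\Omega))$ covers a neighbourhood of $\pi(d)$ as $\Omega$ varies near $0$. There are vectors regular for $V'$ arbitrarily near $d$, so some $d(\Omega)$ is regular for $V'$. The relevant minors are rational in $\Omega$, and the assertion follows. □

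The steps of a variable metric method are strongly dependent on each other, and may be confined to proper subspaces. The next proof shows that they nevertheless reveal as much of the hessian as random vectors would.

**Theorem 2.3:** Let $f$ be quadratic with positive definite hessian $A\in\mathcal S$. For almost every $(x_0,B_0)\in R^n\times\mathcal S$, the iteration $x_{k+1}=x_k-B_k^{-1}g_k$ with update (2.1) is well defined for $k\le p$, and

$$B_p=A,\qquad x_{p+1}=x^*.$$

**Proof:** Put $E_k=B_k-A$ and $V_k=N(\delta x_0,\dots,\delta x_{k-1})$, with $V_0=\mathcal S$. For $k<p$ the solutions of (2.1) form the set $A+V_{k+1}$. Thus, with $\Pi$ denoting orthogonal projection,

$$E_{k+1}=\Pi_{V_{k+1}}E_k,\qquad g_{k+1}=-E_k\delta x_k. \tag{2.2}$$

Give $(x_0,B_0)$ a positive probability density, and let $\xi_0,\xi_1,\dots$ be standard normal vectors, independent of it and of each other. Define

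$$U_0=R^n,\qquad U_{k+1}=V_k\delta x_k,\qquad s_k=\delta x_k+\Pi_{U_k^\perp}\xi_k.$$

Let $\mathcal H_k$ denote the history $(\delta x_j,\xi_j)_{j<k}$, which determines $U_k$ and $V_k$. We show by induction that, almost surely,

(a) every matrix in $V_k$ has its range in $U_k$;

(b) given $\mathcal H_k$, the pair $(g_k,E_k)$ has a density on $U_k\times V_k$.

Both statements hold for $k=0$. Assume them for some $k<p$. Then $V_k\ne\{0\}$, so $U_k\neq\{0\}$.

The polynomial $\det(A+E)$ is not identically zero on $V_k$, so $B_k$ is almost surely nonsingular. By (a) it then maps $A^{-1}U_k$ onto $U_k$. Consequently, given $\mathcal H_k$, the pair $(\delta x_k,E_k)$ has a density on $A^{-1}U_k\times V_k$. In particular $\delta x_k\ne0$ almost surely.

Since $A$ is positive definite, $R^n=A^{-1}U_k\oplus U_k^\perp$. Therefore $s_k$ has a conditional density on $R^n$, and is almost surely regular for $V_k$. By (a) and symmetry, every matrix in $V_k$ annihilates $U_k^\perp$, so

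$$\Omega s_k=\Omega\,\delta x_k\quad\text{for all }\Omega\in V_k. \tag{2.3}$$

Lemma 2.2(i) now gives (a) for $k+1$. Given $\mathcal H_{k+1}$, the matrix $E_k$ still has a density on $V_k$, and (2.2) is a linear isomorphism of $V_k$ onto $U_{k+1}\times V_{k+1}$. This gives (b) for $k+1$.

By (2.3), $V_p=N(s_0,\dots,s_{p-1})$. These $p$ vectors have a joint density, so $V_p=\{0\}$ almost surely by Lemma 2.1. Hence $B_p=A$, and the next step is a Newton step. □

For general functions we secure suitable steps by displacing the evaluation points. Fix unit vectors with $N(v_0,\dots,v_{p-1})=\{0\}$, and set $v_{k+p}=v_k$. Given a starting point $\bar x\ne x^*$, let $\zeta=|\nabla f(\bar x)|$ and $\lambda=\log(1/\zeta)$. Take $x_k=z_k+h_kv_k$, where

$$\begin{aligned}
z_k&=\bar x,& h_k&=\zeta\lambda^{p+1-k}&&(0\le k\le p),\\
z_{k+1}&=x_k-B_k^{-1}g_k,\quad& h_{k+1}&=\lambda h_kh_{k-p}&&(k\ge p).
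\end{aligned} \tag{2.4}$$

Each iteration uses one gradient.

**Theorem 2.4:** Let $f\in\mathcal F$. If $|\bar x-x^*|$ is below a threshold depending only on $G$, the $v_j$ and $\mu,L,M$, then the iteration (2.4) with update (2.1) is well defined, and $B_k$ is positive definite for $k\ge p$. Both $x_k$ and $z_k$ converge to $x^*$ with order at least $\tau_p$.

**Proof:** Let $A=\nabla^2f(x^*)$. Implied constants depend only on the quantities listed. For small $\zeta$ we have $\lambda\ge2$ and $\lambda^2h_0\le1$, so $h_{k+1}\le h_k/\lambda$ for all $k$. We claim that

$$|z_k-x^*|\le\lambda^{-1/2}h_k. \tag{2.5}$$

For $k\le p$ and small $\zeta$, this follows from $|\bar x-x^*|\le\zeta/\mu$.

Suppose (2.5) holds up to some $k\ge p$. Then $|x_j-x^*|\le2h_j$ for $j\le k$. For $j<k$,

$$\delta x_j=-h_j\big(v_j+O(\lambda^{-1/2})\big),\qquad \delta g_j=A\,\delta x_j+O(h_j|\delta x_j|).$$

The mean hessian along $\delta x_{k-1}$ is feasible in the problem defining $B_k$, and has objective value $O(h_{k-p}^2)$. It follows that

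$$|(B_k-A)\delta x_j|/|\delta x_j|=O(h_{k-p}),\qquad k-p\le j<k.$$

Now $\max_j|Ev_j|$ is a norm on $\mathcal S$. For large $\lambda$ we therefore obtain $|B_k-A|=O(h_{k-p})$. So $B_k\ge\frac12\mu I$ for small $\zeta$, and

$$z_{k+1}-x^*=B_k^{-1}\big[(B_k-A)(x_k-x^*)+O(h_k^2)\big]=O(h_kh_{k-p})=O(h_{k+1}/\lambda).$$

This proves (2.5) for $k+1$ when $\lambda$ is large.

The numbers $\ell_k=-\log(\lambda h_k)$ are positive and increasing, and $\ell_{k+1}=\ell_k+\ell_{k-p}$ for $k\ge p$. By induction $\ell_k\ge\ell_0\tau_p^{k-p}$, which gives the stated order. □

## 3. Lower Bounds for Arbitrary Methods

We first show that the count in Theorem 2.3 cannot be reduced by even one evaluation.

**Theorem 3.1:** Consider the quadratics $f(x)=\frac12x^TAx+b^Tx+c$ with $A\in\mathcal S$ positive definite. For any method with Borel measurable rules, the set of $(A,b,c)$ for which $z_p=x^*$ has Lebesgue measure zero. If the method is randomized, then for almost every $(A,b,c)$ the event $z_p=x^*$ has probability zero.

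**Proof:** The second assertion follows from the first by Fubini's theorem. For the first, give $(A,b,c)$ a positive density. Then $(A,g_0,f(x_0))$ has a density. Later function values add no information, because

$$f(x_j)-f(x_0)=\tfrac12(g_j+g_0)^T(x_j-x_0).$$

Put $V_k=N(\delta x_0,\dots,\delta x_{k-1})$. Each later gradient reveals a linear function of $A$ that was selected from the earlier data. Hence, given the data at $x_0,\dots,x_k$, the matrix $A$ has a density on

$$\mathcal A_k=\{B\in\mathcal S:B\delta x_j=\delta g_j,\ j<k\},$$

which is a translate of $V_k$.

We claim that $d=A^{-1}g_0=x_0-x^*$ is almost surely regular for $V_k$. This holds for $k=0$, since $d$ has a density. Suppose it holds for $k$, and condition on the data at $x_0,\dots,x_k$. These fix $x_{k+1}$, and so fix $V_{k+1}\subset V_k$. Almost surely $\mathcal A_k$ contains a positive definite $B$ with $B^{-1}g_0$ regular for $V_k$. By Lemma 2.2(ii), $B^{-1}g_0$ is then regular for $V_{k+1}$ for almost every $B\in\mathcal A_k$. This proves the claim.

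After $p$ evaluations there have been $p-1$ steps, so $V_{p-1}\ne\{0\}$. By regularity, $\Omega d\ne0$ for some $\Omega\in V_{p-1}$. The rational map $B\mapsto B^{-1}g_0$ on $\mathcal A_{p-1}$ has derivative $-A^{-1}\Omega d\neq0$ at $A$ in the direction $\Omega$. It is therefore not constant, and takes the value $x_0-z_p$ only on a null set. □

To bound the order we must know how much uncertainty remains, and so we need a quantitative form of regularity. Guided by Lemma 2.2(i), call $d$ *$(\eta,\theta)$-regular for* $V$ if there is a subspace $U\subset R^n$ such that

$$\text{each }u\in U\text{ equals }\Omega d\text{ for some }\Omega\in V\text{ with }|\Omega|\le|u|/\eta, \tag{3.1a}$$

$$|\Omega z|\le\theta|\Omega|+|\Omega d|/\eta\quad\text{for all }\Omega\in V\text{ and all unit }z\perp U. \tag{3.1b}$$

The property persists when $\eta$ is decreased. The point of the next lemma is that passing to a subspace costs only one power of $\varepsilon$, however large $n$ may be.

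**Lemma 3.2:** Let $0<\theta\le1$, $\kappa=(\theta/10)^2$ and $0<\varepsilon\le\kappa^{n+2}/4$. Let $A$ be symmetric with eigenvalues in $[\frac12,2]$, let $d$ be $(\eta,\theta)$-regular for $V$, and let $V'$ be a subspace of $V$. Then there is $\Omega_0\in V$ with $|\Omega_0|\le\varepsilon$ such that $d'=(A+\Omega_0)^{-1}Ad$ is $(\kappa^{n+1}\varepsilon\eta/12,\ 6\theta)$-regular for $V'$.

**Proof:** (i) *Choice of $\Omega_0$.* Let $U$ be as in (3.1), and put

$$W=A^{-1}U,\qquad \rho=\varepsilon\eta/2,\qquad t_j=\rho\kappa^{j+1}.$$

Let $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the singular values of the map $\Omega\mapsto\Omega x$ on $V'$, padded with zeros. Each is 1-Lipschitz in $x$. Set $\sigma_0=\infty$.

Let $r$ be the largest integer for which some $w\in W$ satisfies

$$|w|\le t_0+\dots+t_{r-1},\qquad \sigma_r(d+w)\ge t_r.$$

Then $0\le r\le n$. Fix such a $w$, note that $|w|\le\rho$, and write $t=t_r$. By (3.1a) there is $\Omega_0\in V$ with $\Omega_0d=-Aw$ and $|\Omega_0|\le\varepsilon$. Multiplying out gives

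$$d'=d+w-(A+\Omega_0)^{-1}\Omega_0w.$$

Hence $|d'-d-w|\le4\varepsilon\rho\le\kappa t$ and $|d'-d|\le\varepsilon\eta$. From the choice of $w$ and the maximality of $r$,

$$\sigma_r(d')\ge t/2,\qquad \sigma_{r+1}(d'+v)\le2\kappa t\quad\text{for }v\in W,\ |v|\le t. \tag{3.2}$$

For the map $\Omega\mapsto\Omega d'$ on $V'$, let $U'$ and $V^+$ be spanned by the first $r$ left and right singular vectors respectively. Let $V^-$ be the orthogonal complement of $V^+$ in $V'$. Then $V^+d'=U'$ and $V^-d'\perp U'$. By (3.2), condition (3.1a) holds for $d',V',U'$ with $t/2$ in place of $\eta$.

(ii) *An estimate along $W$.* Take $\Omega\in V^-$, $z\perp U'$ and $v\in W$, all of norm one. The space spanned by $V^+$ and $\Omega$ has dimension $r+1$. By (3.2) it contains a matrix $X=X^++\beta\Omega$ of norm one, with $X^+\in V^+$, such that

$$|X(d'+\sqrt\kappa\,t\,v)|\le2\kappa t. \tag{3.3}$$

Then

$$\tfrac t2|X^+|\le|X^+d'|\le|Xd'|\le(2\kappa+\sqrt\kappa)t.$$

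So $|X^+|\le3\sqrt\kappa\le0.3$ and $|\beta|\ge0.7$.

Also $|z^TXd'|\le|\Omega d'|\le2\kappa t$. With (3.3) this gives $|z^TXv|\le4\sqrt\kappa$. Therefore $|\beta||z^T\Omega v|\le7\sqrt\kappa$, and so $|z^T\Omega v|\le\theta$.

The component in $V^+$ of an arbitrary $\Omega\in V'$ has norm at most $2|\Omega d'|/t$. Thus

$$|z^T\Omega v|\le\big(\theta|\Omega|+2|\Omega d'|/t\big)|v|\quad\text{for }\Omega\in V',\ v\in W,\text{ and unit }z\perp U'. \tag{3.4}$$

(iii) *The remaining directions.* Write a unit vector $y$ as $v+v'$ with $v\in W$ and $v'\perp U$. Since $v^TAv'=0$, both parts have norm at most 2. Let $\Omega\in V'$, and let $z\perp U'$ be a unit vector. Apply (3.4) to $v$ and (3.1b) to $v'$, and use the symmetry of $\Omega$:

$$|y^T\Omega z|\le|z^T\Omega v|+|\Omega v'|\le4\theta|\Omega|+4|\Omega d'|/t+2|\Omega d|/\eta.$$

Now $|\Omega d|\le|\Omega d'|+\varepsilon\eta|\Omega|$, while $\varepsilon\le\theta$ and $t\le\eta$. Hence

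$$|\Omega z|\le6\theta|\Omega|+6|\Omega d'|/t.$$

So $d'$ is $(t/6,6\theta)$-regular for $V'$, and $t\ge\rho\kappa^{n+1}$. □

Let $\mathbf 1$ be the vector of ones.

**Lemma 3.3:** There are constants $\varepsilon_0,c>0$, depending only on $G$, with the following property. Let $A$ be symmetric with eigenvalues in $[\frac23,\frac43]$, let $0<\varepsilon\le\varepsilon_0$ and $\eta>0$, and put $b=\eta A\mathbf 1$. Suppose vectors $u_1,\dots,u_{p-1}$ are presented one at a time. Each $u_j$ can be answered by a vector $y_j$, before the next is seen, so that at the end there is a line segment $E(t)\in\mathcal S$, $0\le t\le1$, with

$$|E(t)|\le p\varepsilon,\qquad E(t)u_j=y_j\quad\text{for all }t\text{ and }j,$$

$$|(A+E(1))^{-1}b-(A+E(0))^{-1}b|\ge c\,\eta\,\varepsilon^p. \tag{3.5}$$

**Proof:** Put $V_0=\mathcal S$, $V_j=N(u_1,\dots,u_j)$ and $\theta_j=6^{j-p+1}/(2\sqrt n)$. Choose $\varepsilon_0\le1/(6p)$ small enough for Lemma 3.2 to apply with every $\theta_j$.

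We construct $E_j\in\mathcal S$, with $|E_j|\le j\varepsilon$, such that $d_j=(A+E_j)^{-1}b$ is $(c_j\eta\varepsilon^j,\theta_j)$-regular for $V_j$. Here $c_j>0$ depends only on $G$. For $j=0$ take $E_0=0$, $c_0=1$ and $U=R^n$. This works because $d_0=\eta\mathbf 1$ and $\mathcal S$ contains the diagonal matrices.

When $u_j$ arrives, apply Lemma 3.2 to $A+E_{j-1}$, $d_{j-1}$ and $V_j\subset V_{j-1}$. Set $E_j=E_{j-1}+\Omega_0$ and answer $y_j=E_ju_j$. All later increments lie in $V_j$, so they preserve this answer.

By the definition of $p$, $V_{p-1}\ne\{0\}$. It contains an $\Omega$ with $|\Omega|=1$ and

$$|\Omega d_{p-1}|\ge c_{p-1}\eta\varepsilon^{p-1}/(2\sqrt n).$$

If the associated subspace $U$ is nonzero, this follows from (3.1a). If $U=\{0\}$, it follows from (3.1b), since $|\Omega z|\ge1/\sqrt n$ for some unit $z$.

Take $E(t)=E_{p-1}+t\varepsilon\Omega$. The difference in (3.5) equals $-\varepsilon(A+E(1))^{-1}\Omega d_{p-1}$, which gives the bound. □

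We now apply this lemma on a sequence of shrinking scales. Two features of sparsity need attention. A radial cutoff would destroy the pattern, so we cut off each coordinate separately. Also, (3.5) guarantees uncertainty in only one coordinate, and this must be spread to all coordinates before the construction can be repeated.

**Theorem 3.4:** Let any deterministic method be given, and let $r_0>0$ be below a threshold depending only on $G$. There is a function $f\in\mathcal F$, with $\mu=\frac12$, $L=2$, $M=1$ and $\max_i|x_i^*|\le r_0$, on which

$$\min\{|x_k-x^*|,\,|z_k-x^*|\}\ge\tfrac12\,r_0^{\,(2p+5)\omega_p^k}\qquad\text{for all }k\ge0. \tag{3.6}$$

**Proof:** The value of $p$ is the largest of its values on the connected components of $G$. We may work on a component that attains it, and add $\frac12x_i^2$ for each remaining variable. So assume $G$ is connected.

Let $J$ be the adjacency matrix and put $A_0=I-J/(4n)$. The eigenvalues of $A_0$ lie in $[\frac34,\frac54]$. Its Neumann series shows that all entries of $A_0^{-1}$ are positive.

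Fix a $C^\infty$ function $\psi$ with $\psi(t)=t$ for $|t|\le\frac12$ and $\psi(t)=0$ for $|t|\ge1$. Fix $\gamma>0$ with

$$(p+2)(1+\gamma)(2+\gamma)<2p+5. \tag{3.7}$$

Put $r_{m+1}=r_m^{2p+5}$. Let $Q(a,r)$ be the closed cube with centre $a$ and half-width $r$. Implied constants below depend only on $G$, $\psi$ and $\gamma$.

Stage $m=0,1,\dots$ answers the evaluations with $m(p-1)\le k<(m+1)(p-1)$. We call the corresponding $x_k$ and $z_k$ the *points* of that stage. At its start we have a smooth function $f_m$ with hessians in $\mathcal S$, a centre $a_m$ and a matrix $A_m$, such that

(a) $f_m$ agrees with all answers given so far;

(b) $\nabla f_m(x)=A_m(x-a_m)$ on $Q(a_m,r_m)$, and $|A_m-A_0|\le p\sum_{l<m}r_l$;

(c) every point of an earlier stage differs from $a_m$ by more than $r_m$ in every coordinate.

Initially $f_0=\frac12x^TA_0x$ and $a_0=0$. Within a stage we write $a,r,A$ for $a_m,r_m,A_m$.

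(i) *Answering the evaluations.* Let $\varepsilon=r^{1+\gamma}$, $\eta=r^{2+\gamma}$ and $b=\eta A\mathbf 1$. For $E\in\mathcal S$ define

$$\Psi(x)_i=r\,\psi\big((x_i-a_i)/r\big),\qquad \phi_E(x)=b^T\Psi(x)+\tfrac12\Psi(x)^TE\,\Psi(x).$$

The Jacobian $\Psi'$ is diagonal. The hessian of $\phi_E$ is $\Psi'E\Psi'$ plus a diagonal matrix, and so lies in $\mathcal S$. By (c), $\phi_E$ vanishes near all earlier points.

When the method asks for an evaluation at $x$, present $u=\Psi(x)$ in Lemma 3.3 and obtain $y$. Return the value and gradient

$$f_m(x)+b^Tu+\tfrac12u^Ty,\qquad \nabla f_m(x)+\Psi'(x)(b+y).$$

After $p-1$ evaluations, every function $f_m+\phi_{E(t)}$ agrees with all answers.

(ii) *Separating one coordinate.* On $Q(a,r/2)$, the gradient of $f_m+\phi_{E(t)}$ is $(A+E(t))(x-a(t))$, where

$$a(t)=a-(A+E(t))^{-1}b=a+O(\eta).$$

By (3.5), some coordinate $i$ of $a(t)$ sweeps an interval whose length is at least a constant times $r^{p+2+(p+1)\gamma}$. Put $r'=r^{(p+2)(1+\gamma)}$. The ratio of $r'$ to that length is $O(r^\gamma)$.

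The stage has fewer than $2p$ points. For small $r_0$ we can therefore choose $t$ so that $a'=a(t)$ differs from each of them by more than $r'$ in coordinate $i$. Set $A_{m+1}=A+E(t)$.

(iii) *Separating every coordinate.* For $0\le\beta\le(r')^{2+\gamma}$, let

$$f_{m+1}(x)=f_m(x)+\phi_{E(t)}(x)+\beta r'\psi\big((x_i-a_i')/r'\big).$$

The last term has a diagonal hessian. It vanishes near all points of this and earlier stages, so (a) is preserved. On $Q(a',r'/2)$ we have $\nabla f_{m+1}(x)=A_{m+1}(x-a_{m+1})$, where

$$a_{m+1}=a'-\beta A_{m+1}^{-1}e_i$$

and $e_i$ is the $i$th coordinate vector.

Since $A_{m+1}=A_0+O(r_0)$, the entries of its inverse are bounded below by a positive constant. Every coordinate of $a_{m+1}$ thus moves with $\beta$ at a speed bounded away from zero. The values of $\beta$ that bring some coordinate within $r_{m+1}$ of the same coordinate of a point of this stage have total length $O(r_{m+1})$. By (3.7) this is less than $(r')^{2+\gamma}$ for small $r_0$. Choose $\beta$ outside this set.

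For small $r_0$ we also have

$$Q(a_{m+1},r_{m+1})\subset Q(a',r'/2)\subset Q(a_m,r_m/2). \tag{3.8}$$

Properties (b) and (c) follow for $m+1$.

(iv) *The limit.* The function $f_{m+1}-f_m$ and its derivatives up to order three are $O(r_m^\gamma)$, uniformly on $R^n$. Hence $f_m$ converges, with these derivatives, to a function $f$. For small $r_0$, $f$ satisfies (1.1) with $\mu=\frac12$, $L=2$, $M=1$. It agrees with every answer, so the run we have constructed is the run of the method on $f$.

The cubes (3.8) shrink to a point. Since $\nabla f_m(a_m)=0$, that point is $x^*$, and it lies in every $Q(a_m,r_m/2)$. By (c), each point of stage $m$ is at distance at least $r_{m+1}/2$ from $x^*$. Finally $r_{m+1}=r_0^{(2p+5)^{m+1}}$ and $m\le k/(p-1)$, which gives (3.6). □

## 4. Discussion

Say that a method *guarantees* order $\tau$ if it attains at least this order on every $f\in\mathcal F$, from every start within a distance of $x^*$ that depends only on $G,\mu,L,M$. By Theorems 2.4 and 3.4, the supremum $\tau(G)$ of the orders guaranteed by deterministic methods satisfies

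$$\tau_p\le\tau(G)\le\omega_p. \tag{4.1}$$

From $\tau_p^p(\tau_p-1)=1$ we get $p\log\tau_p=\log p-\log\log p+o(1)$, while $p\log\omega_p=\log p+O(1)$. As the required accuracy $\epsilon$ tends to zero, the worst-case number of evaluations is therefore bounded above and below by multiples of $\log\log(1/\epsilon)$. Both coefficients are asymptotic to $p/\log p$ for large $p$. By Lemma 2.1, the densest subgraph of $G$ determines this cost up to an absolute factor.

For a tridiagonal pattern, three evaluations minimize a quadratic and order $1.46$ is attainable. For any planar pattern, five evaluations suffice and order $1.32$ is attainable. These figures do not depend on $n$. By comparison, the order obtained for general hessians by Kumada, Marumo & Takeda, 2026, using exact generalized eigenvectors, is $\tau_{n-1}$, which tends to one as $n$ grows.

Several ingredients are due to others. Sparse least change updates go back to Toint, 1977, and the estimation of sparse hessians from designed differences to Powell & Toint, 1979, and Coleman & Moré, 1984. Fitting a sparse matrix to past steps by least squares was proposed by Fletcher, Grothey & Leyffer, 1997, who gave conditions on the steps for the fit to be unique; see also Fowkes, Gould & Scott, 2024. The update (2.1) is a variant of theirs. Theorem 2.3 adds that the method's own steps almost always determine the hessian at the earliest possible iteration. Theorem 2.4 adapts the familiar idea of refreshing differences cyclically, which Li, 1989, used for sparse equations.

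Adversary constructions are classical, see Brent, Winograd & Wolfe, 1973, for orders in one variable and Nemirovsky & Yudin, 1983, for convex minimization. The usual argument for quadratics rotates the unexplored part of the space, and this is not available when the pattern is prescribed. Lemmas 2.2 and 3.2 take its place, and they apply even when $G$ contains no large dense block. We know of no earlier lower bound for minimization that is sharp for every pattern. The proofs of Theorems 2.3 and 3.1 use only that $\mathcal S$ is a linear space of symmetric matrices containing a positive definite one. They therefore also cover structures such as Toeplitz hessians.

The exceptional set in Theorem 2.3 cannot be removed. Take the tridiagonal pattern, the second difference matrix $A$, $B_0=I$ and $g_0=e_1$, as in the standard example of Nesterov, 2004. As long as the iteration is defined, $\delta x_k$ is supported on the first $k+1$ coordinates. At least $n$ steps are then needed.

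Some questions remain. The bounds (4.1) agree asymptotically but do not give the exact order for a fixed pattern, and the upper one is proved only for deterministic methods. We have not shown that the displacements in (2.4) can be omitted on typical nonquadratic functions. Finally, although the counts and orders depend only on $p$, the constants and the radius of convergence may depend on all of $G$, and we have not considered rounding error or the cost of solving (2.1).

## REFERENCES

Bernstein, D.I. (2026), "Rigidity theory in statistical inference", arXiv:2601.10864.

Brent, R., S. Winograd and P. Wolfe (1973), "Optimal iterative processes for root-finding", *Numerische Mathematik*, 20, 327-341.

Coleman, T.F. and J.J. Moré (1984), "Estimation of sparse Hessian matrices and graph coloring problems", *Mathematical Programming*, 28, 243-270.

Flanders, H. (1962), "On spaces of linear transformations with bounded rank", *Journal of the London Mathematical Society*, 37, 10-16.

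Fletcher, R., A. Grothey and S. Leyffer (1997), "Computing sparse Hessian and Jacobian approximations with optimal hereditary properties", in *Large-Scale Optimization with Applications, Part II*, Springer, New York, 37-52.

Fowkes, J.M., N.I.M. Gould and J.A. Scott (2024), "Approximating sparse Hessian matrices using large-scale linear least squares", *Numerical Algorithms*, 96, 1675-1698.

Gluck, H. (1975), "Almost all simply connected closed surfaces are rigid", in *Geometric Topology*, Lecture Notes in Mathematics 438, Springer, Berlin, 225-239.

Gross, E. and S. Sullivant (2018), "The maximum likelihood threshold of a graph", *Bernoulli*, 24, 386-407.

Kumada, J., N. Marumo and A. Takeda (2026), "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

Li, G. (1989), "Successive column correction algorithms for solving sparse nonlinear systems of equations", *Mathematical Programming*, 43, 187-207.

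Nazareth, L. (1983), "An alternative variational principle for variable metric updating", IIASA Working Paper, WP-83-12.

Nemirovsky, A.S. and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Ortega, J.M. and W.C. Rheinboldt (1970), *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

Powell, M.J.D. and Ph.L. Toint (1979), "On the estimation of sparse Hessian matrices", *SIAM Journal on Numerical Analysis*, 16, 1060-1074.

Toint, Ph.L. (1977), "On sparse and symmetric matrix updating subject to a linear equation", *Mathematics of Computation*, 31, 954-961.

Uhler, C. (2012), "Geometry of maximum likelihood estimation in Gaussian graphical models", *Annals of Statistics*, 40, 238-261.

Wolfe, P. (1959), "The secant method for simultaneous nonlinear equations", *Communications of the ACM*, 2(12), 12-13.
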